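# The Price of a Hard Staleness Cap: A Phase Transition in Worker Scheduling for Asynchronous Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staleness-aware asynchronous decentralized federated learning selects one worker per round under two constraints. Each staleness counter has a budget $\overline\Omega$ on its expected long-run mean and a cap $\Omega_{\max}$ that must always hold. We ask how tight the cap can be before it costs scheduling capacity. We allow randomized schedules, and study counters that reset on selection and otherwise grow by the neighborhood size. Write $\Omega_{\max}=2(1+\delta)\overline\Omega$, and suppose the budget allows every worker an update period of at least $P$ rounds, with $P$ large. We determine the worst-case spare capacity needed for feasibility. Up to polylogarithmic factors, it is $P^{-3/2}$ for $\delta\ge P^{-1/2}$, and then $1/(\delta P^2)$ down to $\delta\approx P^{-2/3}$. There it jumps from about $P^{-4/3}$ to $P^{-1+o(1)}$, while $\delta$ changes only by a polylogarithmic factor. In particular, on some connected topologies the two constraints are separately feasible but jointly infeasible.

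**Keywords:** Federated learning · Staleness · Pinwheel scheduling · Age of information · Phase transition

## 1 Introduction

In asynchronous decentralized federated learning (ADFL), workers aggregate cached and possibly outdated models from their neighbors. The SA-ADFL mechanism of Ma et al. [1] limits this staleness through a coordinator that selects one worker per round. Its scheduling problem **P1** bounds both the mean and the maximum of every staleness counter. The experiments in [1] set $\Omega_{\max}=3\overline\Omega$ empirically, and the feasibility of **P1** is not examined.

A periodically selected worker has a maximum staleness of exactly twice its mean. This suggests a question: *how far above $2\overline\Omega$ must the cap be for it to cost essentially nothing?* Three effects interact.

- **Unequal Neighborhoods:** Workers of different degrees need different periods, so their preferred rounds collide.
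- **Mean Constraints:** A late update can be offset by an early one, at a second-order cost.
- **Hard Caps:** A cap limits lateness, and hence limits this compensation.

The budget $\overline\Omega$ entitles each worker to some fraction of the rounds. The unclaimed fraction is the *slack*. Let $\sigma^*(P,\delta)$ be the slack needed to guarantee feasibility when each worker's fraction is at most $1/P$ and $\Omega_{\max}=2(1+\delta)\overline\Omega$. As in [1], the mean constraint holds in expectation, so the coordinator may randomize. Section 3 gives the exact model. For large $P$, our contributions are the following.

- We show that $\sigma^*$ equals $\max\{P^{-3/2},1/(\delta P^2)\}$ up to polylogarithmic factors, whenever $\delta$ exceeds $P^{-2/3}$ by a polylogarithmic factor. To this precision, the cap $(2+P^{-1/2})\overline\Omega$ is as good as no cap.
- We show that $\sigma^*=P^{-1+o(1)}$ whenever $\delta\ge0$ is below $P^{-2/3}$ by a polylogarithmic factor. Thus the exponent is discontinuous. A margin of almost $P^{1/3}$ rounds per update does not improve it at all, while a slightly larger margin improves it by $1/3$.
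- We prove the lower bounds on connected topologies with one common budget, as in **P1**.

The idea behind the jump is as follows. Take $n$ workers with distinct periods. Aligning them changes their rates by about $1/n$, which averages out cheaply only if $\delta\gtrsim1/n$. Leaving them unaligned displaces other workers by about $\sqrt n$ rounds, which the cap permits only if $\sqrt n\lesssim\delta P$. Both options fail for some $n$ exactly when $\delta\ll P^{-2/3}$.

## 2 Related Works

### 2.1 Scheduling under Hard Caps

DySTop [2], a successor of SA-ADFL, also caps staleness counters. With caps alone and one selection per round, feasibility is the pinwheel problem [3]. Kawamura [4] proved that density $5/6$ suffices for integer periods. Gąsieniec et al. [5] proved that density $1-O(P^{-1/2})$ suffices when all periods are at least $P$.

The closest recent work is [6]. It obtains the ratio $1+O(x\log^3(2/x))$ for the related bamboo trimming problem with largest share $x$. By counting visits in windows, it also shows that density $1-C/P$ is insufficient for every constant $C$ and large $P$. We therefore claim no novelty at $\delta=0$. Theorem 2(ii) is included to keep the paper self-contained.

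### 2.2 Scheduling under Mean Constraints

Weighted mean waiting time is the objective in maintenance and broadcast scheduling [7], where a $9/8$-approximation [8] and an approximation scheme [9] are known. The same objective appears as age of information [10]. Tree schedules, which share slots by nested round robin, are studied in [11].

These works treat one of the two constraints. We know of no earlier result on how the feasibility threshold depends on their ratio. We borrow tree schedules from [11], folding from [4,5], and the standard second-moment counting bound from [7,8].

**Table 1.** Key Notations.

| Symbol | Semantics |
|---|---|
| $d_i$ | Size of the neighborhood of $v_i$, including $v_i$ |
| $p_i$ | Target period $1+2\overline\Omega/d_i$ |
| $\rho,\ \sigma$ | Load $\sum_i1/p_i$ and slack $1-\rho$ |
| $\delta$ | Relative margin of the cap over $2\overline\Omega$ |
| $\ell$ | $(\ln P)^{11}$ |
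| $\mathrm e(x)$ | $\exp(2\pi\mathrm ix)$ |

## 3 Staleness Constraints in ADFL

### 3.1 Staleness Counters

Workers $v_1,\dots,v_N$ form a connected undirected graph. Exactly one is selected in each round. Starting from $\Omega_i(0)=0$,

$$\Omega_i(t+1)=\begin{cases}0,&v_i\text{ is selected in round }t,\\ \Omega_i(t)+d_i,&\text{otherwise.}\end{cases}$$

This is the coordinator's recursion in Lines 28–30 of Algorithm 1 in [1]. We apply it to all workers and do not model the corrections sent in REPORT messages. The coordinator can wait for a worker to be ready, so any order can be executed. We study the constraints of **P1**, not its training-time objective.

An instance is *feasible* if some possibly randomized schedule satisfies, for all $i$,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[\Omega_i(t)]\le\overline\Omega,\qquad \Omega_i(t)\le2(1+\delta)\overline\Omega\quad\text{surely, for all }t.\tag{1}$$

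Here $0\le\delta\le\infty$. Formally, $\sigma^*(P,\delta)$ is the supremum of $\sigma$ over infeasible instances with $\min_ip_i\ge P$.

### 3.2 Gaps and Load

A *gap* of $v_i$ is the interval between two consecutive selections of $v_i$. Over a gap of length $g$, the counter takes the values $0,d_i,\dots,(g-1)d_i$. In a periodic schedule, the mean counter is therefore $d_i(a_i-1)/2$, where $a_i=\sum g^2/\sum g$ over one period.

For a mixture of periodic schedules, the mean constraint reads $\mathbb E[a_i]\le p_i$. The cap reads $g\le p_i+\delta(p_i-1)$. It implies $g\le(1+\delta)p_i$, and for $p_i\ge2$ it follows from $g\le(1+\delta/2)p_i$.

For a stationary random schedule on $\mathbb Z$, define

$$\langle\phi\rangle_i=\mathbb E\big[\phi(g)\,\mathbf 1\{\text{a gap of }v_i\text{ starts in round }0\}\big],\qquad \nu_i=\langle1\rangle_i,$$

where $g$ is the length of that gap.

**Lemma 1.** *A feasible instance has a stationary schedule in which every worker is selected infinitely often in both directions, the gaps of $v_i$ are at most $(1+\delta)p_i$, $\langle g\rangle_i=1$, and*

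$$\nu_i\ge\frac1{p_i},\qquad\sum_i\Big(\nu_i-\frac1{p_i}\Big)=\sigma,\qquad\sum_i\big\langle(g/p_i-1)^2\big\rangle_i\le\sigma.\tag{2}$$

*Proof.* View a feasible schedule from a uniformly random round in $[0,T)$, and take a weak limit point as $T\to\infty$. The limit is stationary and obeys the cap.

A truncated counter depends on finitely many rounds. Monotone convergence thus shows that each counter has mean at most $\overline\Omega$ in the limit. In particular it is finite almost surely, and stationarity gives infinitely many selections in both directions.

Averaging over the gap that contains the origin gives $\langle g\rangle_i=1$ and $\langle g^2\rangle_i\le p_i$. Cauchy–Schwarz gives $\nu_i\ge1/p_i$. The other two claims follow from $\sum_i\nu_i=1$, after expanding the square. ∎

## 4 Infeasibility Analysis

### 4.1 A Hard Topology

All asymptotics are as $P\to\infty$. Choose an integer $n\in[P^{1/3},P^{2/3}]$ and a slack $\sigma\in(0,1/P]$. Put

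$$m=\lceil P\rceil,\qquad\kappa=2\lceil\ln^2P\rceil,\qquad\Delta=\kappa^2n.$$

Place $m$ *bulk* workers on a cycle and join those at cyclic distance at most $\Delta$. For each $j=1,\dots,n$, delete $(\Delta+\kappa j)/2$ disjoint edges of cyclic length $j$, and join their endpoints to a new worker, *probe* $j$. This is possible because the edges of length $j$ contain a matching of size at least $m/3$.

The graph stays connected. The neighborhood sizes are $d_0=2\Delta+1$ in the bulk and $d_j=\Delta+\kappa j+1$ at probe $j$.

Choose $\Lambda=2\overline\Omega$ so that the slack is $\sigma$. Then $m\le p_0\le m+O(n)$, all periods are at least $P$, and

$$\Lambda\sim2P\Delta,\qquad q_j:=p_j-1=\Lambda/d_j\sim2P\quad\text{uniformly in }j.$$

Suppose this instance is feasible, and take the schedule of Lemma 1. Fix an integer $W\sim P$. For real $t$, let $S_j(t)$ count the selections of probe $j$ in $(t-W,t]$. Then

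$$D(t)=W-m-\sum_jS_j(t)$$

is the number of bulk selections in this window, minus $m$. Define

$$\hat\phi(d)=\frac1\Lambda\int_0^\Lambda\phi(t)\,\mathrm e(-dt/\Lambda)\,dt,\qquad\Phi=\sum_{j=1}^n|\hat D(d_j)|.$$

Cauchy–Schwarz and Bessel's inequality give

$$\Big(\sum_j|\hat\phi(d_j)|\Big)^2\le\frac n\Lambda\int_0^\Lambda|\phi|^2.\tag{3}$$

### 4.2 Analysis of Infeasibility Bounds

**A Key Lemma for Analysis.** Nearly periodic probes cannot cancel one another's fluctuations.

**Lemma 2.** *If*

$$\kappa^2\min\big\{\sqrt{\sigma nP},\ \delta n+\sigma P\big\}=o(1),\tag{4}$$

*then $\Phi\ge n/4$ with probability $1-o(1)$.*

*Proof.* We first bound the drift of the probes. By (2), $\sum_j\nu_j\le2n/P$, and

$$\sum_j\big\langle|g/p_j-1|\big\rangle_j\le\min\big\{\sqrt{2\sigma n/P},\ 4\delta n/P+\sigma\big\}.$$

The first bound is Cauchy–Schwarz. The second uses $|x|=2\max\{x,0\}-x$, the cap, and $\langle1-g/p_j\rangle_j=\nu_j-1/p_j$.

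Put $\Gamma=\sum_j\langle|g/q_j-1|\rangle_j$. Since $|g/q_j-1|\le2|g/p_j-1|+1/P$, condition (4) gives $\Lambda\Gamma=o(n)$.

Let $\gamma_j$ be the sum of $|g/q_j-1|$ over the gaps of probe $j$ that meet $[-\Lambda,2\Lambda]$. A gap of length $g$ meets this interval for at most $3\Lambda+g+1$ starting rounds. Using $g\le q_j+q_j|g/q_j-1|$ and (2),

$$\mathbb E\sum_j\gamma_j\le4\Lambda\Gamma+\sum_jq_j\big\langle(g/q_j-1)^2\big\rangle_j=o(n)+O(1).$$

Thus $\sum_j\gamma_j=o(n)$ with probability $1-o(1)$.

Next we bound each probe's coefficient at its own frequency. If $\gamma_j\le1/10$, its selections in $[-\Lambda,2\Lambda]$ lie within $\gamma_jq_j$ of a progression of spacing $q_j$. So $S_j$ is within $O(\gamma_j\Lambda)$, in $L^1[0,\Lambda]$, of a pulse train of period $q_j$ and width $W$. That train has exactly $d_j$ periods in $[0,\Lambda]$, and its coefficient at $d_j$ has modulus $|\sin(\pi W/q_j)|/\pi$. Hence

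$$|\hat S_j(d_j)|\ge1/\pi-o(1)-O(\gamma_j).\tag{5}$$

This holds trivially when $\gamma_j>1/10$.

Now let $l\ne j$. Translating the integral that defines $\hat S_l(d_j)$ by $q_l$ gives

$$\Lambda\,|\mathrm e(d_j/d_l)-1|\,|\hat S_l(d_j)|\le\int_0^\Lambda|S_l(t+q_l)-S_l(t)|\,dt+\int_0^{q_l}S_l+\int_\Lambda^{\Lambda+q_l}S_l.$$

Pairing each selection with the next bounds the first integral by $2q_l\gamma_l$. An interval of length $2q_l$ in $[-\Lambda,2\Lambda]$ contains at most $3+\gamma_l$ selections of probe $l$. The other two integrals therefore total at most $2W(3+\gamma_l)$.

Since $|\mathrm e(d_j/d_l)-1|\ge4\kappa|j-l|/d_l$ and $\Lambda=q_ld_l$,

$$|\hat S_l(d_j)|=O\Big(\frac{1+\gamma_l}{\kappa|j-l|}\Big).\tag{6}$$

Finally, $\hat D(d_j)=-\sum_l\hat S_l(d_j)$. Summing (5) and (6) yields

$$\Phi\ge n/\pi-o(n)-O(n\ln n/\kappa)\ge n/4.\qquad∎$$

**Fluctuations Allowed by the Mean Constraint.** The bulk workers can absorb only a limited mean-square fluctuation.

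**Lemma 3.** *For $W=\lfloor p_0\rfloor$, we have $\mathbb E[\Phi^2]=O\big(n(P^2\sigma+1)\big)$.*

*Proof.* Summing over all bulk gaps $[a,b)$,

$$D=\sum\big(\mathbf 1_{[a,a+W)}-\mathbf 1_{[a,b)}\big).$$

Each term is a signed indicator of an interval of length $|g-W|$ with endpoint $b$. These endpoints are distinct, because each round selects one worker.

Suppose $M$ of the intervals contain the integer $t$. At most $2r+1$ of them have length at most $r$. So the $k$-th shortest has length at least $k/3$, and their total length is at least $M^2/6$. Since $|D(t)|\le M$, stationarity and (2) give

$$\mathbb E[D(t)^2]\le6\sum_{i\in\text{bulk}}\langle(g-W)^2\rangle_i\le12(p_0^2\sigma+1).$$

The function $D$ is constant on $[t,t+1)$, so (3) completes the proof. ∎

**Fluctuations Allowed by the Cap.** A cap restricts fluctuations in only one direction. We combine the caps of the bulk and of the probes to obtain a two-sided bound.

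**Lemma 4.** *For $\delta\le P^{-2/3}$ and $W=\lfloor(1+\delta)p_0\rfloor$, almost surely*

$$\Phi=O\big(\sqrt n\,P(\sigma+\delta)\big)+o(n).$$

*Proof.* Every window of $W$ rounds contains every bulk worker. Hence $0\le D\le W-m=O(n)$.

Let $h_0(t)=c\int_{|t|}^\infty s(\sin s/s)^6\,ds$, normalized to have integral one. It is even, nonincreasing in $|t|$, and $O(t^{-4})$. Its derivative is $-ct(\sin t/t)^6$, so its Fourier transform vanishes at frequencies of modulus above $3/\pi<1$.

Put $h(t)=h_0(t/3P)/(3P)$. Then $\int|t|h(t)\,dt=O(P)$, and Poisson summation gives

$$\sum_{k\in\mathbb Z}h(a+kq)=1/q\qquad(a\in\mathbb R,\ 0<q\le3P).$$

The gaps of probe $j$ are at most $c_j=(1+\delta)p_j\le3P$. Given $t$, number its selections so that $t_0\le t<t_1$. Then $|t_k-t|\le|t_0+kc_j-t|$ for every $k$. Monotonicity of $h$ gives $\sum_kh(t-t_k)\ge1/c_j$, and hence $S_j*h\ge W/c_j$. Therefore

$$D*h\le W-m-\sum_j\frac W{c_j}\le W\Big(1-\frac{1-\sigma}{1+\delta}\Big)\le W(\sigma+\delta).$$

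Define $G(t)=\int h(s)\,\mathrm e(\Delta s/\Lambda)D(t-s)\,ds$. Since $D\ge0$, we have $|G|\le D*h\le W(\sigma+\delta)$.

Shifting the interval of integration by $s$ changes $\hat D(d_j)$ by $O(n|s|/\Lambda)$. Consequently,

$$\begin{aligned}\hat G(d_j)&=\int h(s)\,\mathrm e\big((\Delta-d_j)s/\Lambda\big)\big[\hat D(d_j)+O(n|s|/\Lambda)\big]\,ds\\&=\big(1+O(1/\kappa)\big)\hat D(d_j)+O(\kappa^{-2}).\end{aligned}$$

Applying (3) to $G$ proves the lemma. ∎

**Lower Bounds on the Slack.** We now combine the three lemmas.

**Theorem 1.** *For all sufficiently large $P$:*

*(a) $\sigma^*(P,\delta)\ge P^{-3/2}/\ell$ for every $\delta\in[0,\infty]$;*

*(b) $\sigma^*(P,\delta)\ge1/(\ell\delta P^2)$ for $P^{-2/3}\le\delta\le P^{-1/2}$;*

*(c) $\sigma^*(P,\delta)\ge1/(\ell P)$ for $0\le\delta\le P^{-2/3}/\ell$.*

*Proof.* Note that $\kappa^5\le\ell$ for large $P$. Use the hard topology with these parameters.

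| Case | $n$ | $\sigma$ |
|---|---|---|
| (a) | $\lfloor\sqrt P\rfloor$ | $\kappa^{-5}P^{-3/2}$ |
| (b) | $\lfloor1/(\kappa^3\delta)\rfloor$ | $1/(\kappa^4\delta P^2)$ |
| (c) | $\lfloor P^{2/3}\rfloor$ | $1/(\kappa^3P)$ |

Each choice satisfies (4). If the instance were feasible, Lemma 2 would give $\Phi\ge n/4$ with probability $1-o(1)$.

In (a) and (b), $P^2\sigma=o(n)$, so Lemma 3 gives $\mathbb E[\Phi^2]=o(n^2)$. In (c), $P(\sigma+\delta)=o(\sqrt n)$, so Lemma 4 gives $\Phi=o(n)$. Each is a contradiction. ∎

## 5 Scheduling under Both Constraints

### 5.1 Problem Formulation

In this section the periods $p_i\ge P$ are arbitrary reals. Call a periodic schedule *capped* if all gaps of $v_i$ are at most $(1+\delta/2)p_i$. By Sect. 3.2, it suffices to find a finite mixture of capped schedules with $\mathbb E[a_i]\le p_i$ for all $i$. The coordinator draws one of them at the start. Starting the counters at zero only lowers them.

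We may assume $p_i\le P^2$, at a cost of $P^{-2}$ in slack. While the two largest periods $p\ge p'$ both exceed $P^2$, replace their workers by one worker of period $p'/2$. The original two use its rounds alternately. This preserves the cap, and it preserves the mean constraint because $(g+g')^2\le2g^2+2g'^2$.

If one period above $P^2$ remains, lower it to $P^2$. The load increments are the lengths of non-overlapping subintervals of $[0,P^{-2}]$, so they total at most $P^{-2}$. As the load stays below one, now $N\le P^2$.

We may also assume $\rho\ge1/2$, by adding dummy workers of period $P$. Giving their rounds to real workers only reduces staleness.

### 5.2 Stream Construction

A *stream* of rate $r$ is an arithmetic progression in $\mathbb R$ of spacing $1/r$. Its points are labeled by workers so that each worker's points also form a progression. A single worker is a stream. After translation, any $l$ streams of rate $r$ with disjoint workers interleave into one stream of rate $lr$.

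We raise the workers' rates slightly so that they fit into few streams.

**Lemma 5.** *For each $\beta\in(0,1)$ there is $X_0\ge2$ with the following property. Let $X\ge X_0$, and let $n\ge X^{1+\beta}$ workers have rates in $(x,2x]$. Then at least half of them fit into at most $n/X$ streams, after their rates are raised by factors of at most $\exp(X^\beta/n)$.*

*Proof.* Put $\varepsilon=X^\beta/n\le1/X$ and $K=X^{\beta/2}$. Let $\mathcal M$ be the set of integers in $(X/2,X]$ with no prime factor above $K$.

By Dickman's theorem [12], for fixed $u\ge1$ there are $(\varrho(u)+o(1))X$ integers up to $X$ with no prime factor above $X^{1/u}$, where $\varrho$ is positive and continuous. Hence $|\mathcal M|\ge cX$ for large $X$, with $c=c(\beta)\in(0,1]$.

Draw $r$ with $\ln r$ uniform on $[\ln(xX/2),\ln(4xX)]$. A worker of rate $x_i$ *accepts* $(r,b)$, for $b\in\mathcal M$, if $x_i\le r/b<e^\varepsilon x_i$. For a fixed worker, these events are disjoint because $\varepsilon\le1/X$. Each has probability $\varepsilon/\ln8$.

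Make $R=\lceil6/(cX\varepsilon)\rceil\le7/(cX\varepsilon)$ independent draws. A worker accepts nothing with probability at most $e^{-2}$. Fix draws for which at least $3n/4$ workers accept a pair. Give each such worker one accepted pair $(r,b)$ as its tag, and the rate $r/b$.

Process the tags in decreasing order of $b>1$. Let $l\le K$ be the least prime factor of $b$. Interleave the streams tagged $(r,b)$ in groups of $l$, and tag the results $(r,b/l)$. Set aside the fewer than $K$ streams left over.

A stream tagged $(r,b)$ holds at most $X/b$ workers, since each has rate at least $r/X$. For large $X$, the number of workers set aside is thus at most

$$RKX(1+\ln X)\le7n(1+\ln X)X^{-\beta/2}/c\le n/4.$$

For each $r$, interleave all streams tagged $(r,1)$ into one. This leaves at most $R\le n/X$ streams. ∎

**Lemma 6.** *Let $P$ be large, and let $N\le P^2$ workers have rates $x_i\in[1/(2P^2),2/P]$. They can be given rates $y_i=(1+\varepsilon_i)x_i\ge x_i$ and placed in $B$ streams, with stream rates that are multiples of $\lceil P\rceil^{-7}$, in either of two ways:*

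*(i) for any $k\in[\sqrt P,P]$, with $B=O(k\ln P)$, $\varepsilon_i\le3/k$ and $\sum_ix_i\varepsilon_i^2=O(1/(kP))$;*

*(ii) for any fixed $\beta\in(0,1)$, with $B=O(P^{3\beta})$ and $\sum_i\varepsilon_i=O(P^{3\beta})$.*

*Proof.* Split the workers into $O(\ln P)$ dyadic rate classes. Within a class, apply Lemma 5 repeatedly to the $n$ workers not yet placed, at their original rates.

(i) Take $\beta=1/10$. While $t=n/k\ge X_0$, use $X=t^{1.1}$. This is allowed because $t\le k^3$ gives $X^{1.1}\le n$. One pass creates at most $kt^{-0.1}$ streams. It has $\varepsilon_i\le2t^{-0.89}/k$, and contributes at most $4t^{-0.78}/k$ to $\sum\varepsilon_i^2$.

The value of $t$ at least halves in each pass. So a class produces $O(k)$ streams and has $\sum\varepsilon_i^2=O(1/k)$. Make each of its $O(k)$ remaining workers a stream. Summing over the geometrically decreasing classes proves (i).

(ii) While $n\ge X_0^2$, use $X=n^{1/(1+\beta)}$. One pass creates at most $P^{2\beta}$ streams and contributes at most $2P^{2\beta}$ to $\sum\varepsilon_i$. There are $O(\ln^2P)$ passes in total. Make each remaining worker a stream.

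Finally, rescale each stream to round its rate up to a multiple of $\lceil P\rceil^{-7}$. The relative change is at most $2P^{-5}$, which the bounds absorb. ∎

**Lemma 7.** *Take the streams of Lemma 6, and suppose $Y=\sum_iy_i\le2$. There is a periodic schedule in which the gaps of $v_i$ have mean $Y/y_i$ and all lie within $\lambda=3\sqrt{B\ln P}$ of that mean. In particular,*

$$a_i\le Y/y_i+\lambda^2y_i/Y.\tag{7}$$

*Proof.* Let $L=\lceil P\rceil^7$. Translate the streams independently and uniformly in $[0,L)$. Almost surely all points are distinct. Select workers in the order of their points. The rates are rational, so the schedule is periodic, and $v_i$ has mean gap $Y/y_i$.

A gap of $v_i$ that starts at the point $t$ has length equal to the number of points in $(t,t+1/y_i]$. Condition on the translation of its own stream, whose contribution equals its rate divided by $y_i$. Every other stream, of rate $r$, contributes an independent count with mean $r/y_i$, confined to two consecutive integers.

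By Hoeffding's inequality, the deviation exceeds $\lambda$ with probability at most $2e^{-2\lambda^2/B}=2P^{-18}$. The unlabeled point set has period $L$. A union bound over $YLN=O(P^9)$ pairs of a point and a worker therefore covers all gaps. ∎

### 5.3 Performance Analysis

**Theorem 2.** *There is an absolute constant $C$ such that, for large $P$, periods $p_i\ge P$ are feasible in each of these cases:*

*(i) for some $k\in[\sqrt P,P]$,*

$$\delta\ge C\Big(\frac1k+\frac{\sqrt k\,\ln P}P\Big)\quad\text{and}\quad\sigma\ge\frac{Ck\ln^2P}{P^2};$$

*(ii) $\delta\ge0$ and $\sigma\ge P^{-1+\beta}$, where $\beta\in(0,1)$ is fixed and $P\ge P_0(\beta)$.*

*Proof.* Apply the reductions of Sect. 5.1, and put $f_i=1/p_i$.

(i) We claim that, for any weights $w_i\ge0$ with $\sum_iw_if_i=\rho$, some capped schedule has

$$\sum_iw_if_i\,\frac{a_i}{p_i}<\rho.\tag{8}$$

This suffices. Otherwise the convex hull of the vectors $(a_i/p_i)_i$ would miss $(-\infty,1]^N$, and a separating hyperplane would give weights contradicting (8).

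Put $u_i=w_i-1$ and $\theta=8/k\le1/16$. Let $z_i$ be $u_i/8$ clipped to $[-\theta,\theta]$. Apply Lemma 6(i) to the rates $x_i=(1+z_i)f_i$. The resulting rates have the form

$$y_i=(1+\xi_i)f_i,\qquad\xi_i=z_i+\zeta_i,\qquad0\le\zeta_i\le\theta/2,\qquad\sum_if_i\zeta_i^2=O\Big(\frac1{kP}\Big).$$

The tilt $z_i$ absorbs the first-order rounding error, in the sense that

$$-u_i\xi_i+2w_i\xi_i^2\le4\zeta_i^2.\tag{9}$$

If $|u_i|\le8\theta$, then $u_i=8z_i$ and $w_i\le3/2$. The left side of (9) is then at most $-5z_i^2-2z_i\zeta_i+3\zeta_i^2\le4\zeta_i^2$. If $|u_i|>8\theta$, then $\xi_i$ has the sign of $u_i$ and $2w_i|\xi_i|\le3\theta(1+|u_i|)\le|u_i|$. The left side is then nonpositive.

Let $E=\sum_if_i\xi_i$, so that $Y=\rho+E\in[1/3,2]$. From $1/(1+\xi_i)\le1-\xi_i+2\xi_i^2$ and (9),

$$\sum_i\frac{w_if_i}{1+\xi_i}\le\rho-E+O\Big(\frac1{kP}\Big).$$

Take the schedule of Lemma 7, where $\lambda=O(\sqrt k\ln P)$. By (7) and $k\ge\sqrt P$,

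$$\sum_iw_if_i\frac{a_i}{p_i}\le(\rho+E)(\rho-E)+O\Big(\frac1{kP}+\frac{\lambda^2}{P^2}\Big)\le\rho^2+O\Big(\frac{k\ln^2P}{P^2}\Big).$$

Since $\rho^2\le\rho-\sigma/2$, this proves (8) for large $C$. The schedule is capped, because every gap of $v_i$ is at most

$$Y/y_i+\lambda\le(1+3\theta+\lambda/P)\,p_i\le(1+\delta/2)\,p_i.$$

(ii) Apply Lemma 6(ii) to $x_i=f_i$ with parameter $\beta/4$. Then $Y+\lambda/P\le1-\sigma+O(P^{-1+3\beta/4})\le1$. In the schedule of Lemma 7, every gap of $v_i$ is at most $Yp_i+\lambda\le p_i$. This gives both constraints. ∎

Together, Theorems 1 and 2 give the trade-off.

**Theorem 3.** *Let $P$ be sufficiently large and $\ell=(\ln P)^{11}$. For feasibility in the sense of (1):*

*(a) if $\ell P^{-2/3}\le\delta\le\infty$, then*

$$\ell^{-1}\le\frac{\sigma^*(P,\delta)}{\max\{P^{-3/2},\,1/(\delta P^2)\}}\le\ell;$$

*(b) if $0\le\delta\le P^{-2/3}/\ell$, then $1/(\ell P)\le\sigma^*(P,\delta)\le P^{-1+o(1)}$.*

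*Proof.* The lower bounds are Theorem 1. For the upper bound in (a), take $k=\max\{\sqrt P,2C/\delta\}\le P^{2/3}$ in Theorem 2(i). Both $C/k$ and $C\sqrt k\ln P/P$ are then at most $\delta/2$. The upper bound in (b) is Theorem 2(ii). ∎

## 6 Performance Evaluation

Our evaluation is analytic. The bounds are asymptotic and give no numerical guarantee for the 100-worker system simulated in [1].

**The Impact of the Cap.** For $\delta=P^{-s}$ with fixed $s\ne2/3$, Theorem 3 gives the following.

| Cap margin | Required slack |
|---|---|
| $s\le1/2$ | $P^{-3/2+o(1)}$ |
| $1/2\le s<2/3$ | $P^{s-2+o(1)}$ |
| $s>2/3$ | $P^{-1+o(1)}$ |

**The Empirical Choice $\Omega_{\max}=3\overline\Omega$.** Fix a topology and define $\Omega_0$ by $\sum_id_i/(2\Omega_0+d_i)=1$. Suppose $P=1+2\Omega_0/\max_id_i$ is large. By Lemma 1, no budget below $\Omega_0$ is feasible, even without a cap.

For $0\le x\le1$, the budget $(1+x)\Omega_0$ has slack at least $x/3$. So Theorem 2(i) with $k=\sqrt P$ shows that some budget $(1+O(P^{-3/2}\ln^2P))\Omega_0$ is feasible under the cap $3\overline\Omega$. A cap of $(2+O(P^{-1/2}))\overline\Omega$ gives the same guarantee.

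**Separate versus Joint Feasibility.** Take $\delta=P^{-3/4}$ and the infeasible instance from Theorem 1(c). Its slack is $P^{-1+o(1)}$, so its mean constraints alone are feasible by Theorem 2(i). Its caps alone are feasible by Theorem 2(ii), applied with margin zero to the periods $(1+\delta/2)p_i$, whose slack is at least $\delta/3$. Each constraint has polynomially more slack than it needs alone, yet no schedule satisfies both.

## 7 Conclusion

For reset counters and randomized schedules, we have determined how the worst-case feasibility threshold of SA-ADFL depends on the ratio of its two staleness limits. Up to polylogarithmic factors, the cap is free for margins above $P^{-1/2}$. Below that its cost rises gradually, and it jumps at $P^{-2/3}$.

The lower bounds also hold for deterministic schedules. The upper bound in Theorem 3(a) uses the expectation in the mean constraint, and we have not proved it for deterministic schedules. The behavior inside the polylogarithmic window around $P^{-2/3}$ also remains open.

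## References

1. Ma, Q., Liu, J., Jia, Q., Zhou, X., Hu, Y., Xie, R.: Dynamic staleness control for asynchronous federated learning in decentralized topology. In: WASA 2024, LNCS 14998, pp. 99–117 (2025)
2. Shi, Y., et al.: DySTop: dynamic staleness control and topology construction for asynchronous decentralized federated learning. arXiv:2508.01996
3. Holte, R., Mok, A., Rosier, L., Tulchinsky, I., Varvel, D.: The pinwheel: a real-time scheduling problem. In: HICSS (1989)
4. Kawamura, A.: Proof of the density threshold conjecture for pinwheel scheduling. In: STOC (2024). arXiv:2606.27104
5. Gąsieniec, L., et al.: Perpetual maintenance of machines with different urgency requirements. arXiv:2202.01567
6. Pinwheel density for large minimum periods and Bamboo Garden Trimming. arXiv:2612.50834
7. Anily, S., Glass, C.A., Hassin, R.: The scheduling of maintenance service. Discrete Appl. Math. **82**, 27–42 (1998)
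8. Bar-Noy, A., Bhatia, R., Naor, J., Schieber, B.: Minimizing service and operation costs of periodic scheduling. Math. Oper. Res. **27**(3), 518–544 (2002)
9. Kenyon, C., Schabanel, N., Young, N.: Polynomial-time approximation scheme for data broadcast. In: STOC (2000)
10. Kadota, I., Sinha, A., Uysal-Biyikoglu, E., Singh, R., Modiano, E.: Scheduling policies for minimizing age of information in broadcast wireless networks. IEEE/ACM Trans. Netw. **26**(6), 2637–2650 (2018)
11. Bar-Noy, A., Nisgav, A., Patt-Shamir, B.: Nearly optimal perfectly periodic schedules. Distrib. Comput. **15**, 207–220 (2002)
12. Dickman, K.: On the frequency of numbers containing prime factors of a certain relative magnitude. Ark. Mat. Astron. Fys. **22A**(10), 1–14 (1930)
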